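# When Can the Off-Policy Objective Rank Policies Worse Than Random?

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy policy gradient methods often replace the on-policy objective by the excursion objective, which averages the value function over a different state distribution. Mambelli et al. (2024) observed that this replacement can rank policies worse than random. This work determines when that is possible in finite-state problems. If candidate policies are sampled independently across states, it never happens, for any dynamics, discount factor or state distributions. This universal guarantee characterizes independence. For dependent candidates, we find the exact worst-case correlation between the two objectives in terms of a visitation ratio $\kappa$ and a dependence index $\lambda$. The correlation can be negative if and only if $(\sqrt\kappa-1)(\sqrt\lambda-1)>2$. The proofs rest on a rearrangement inequality for value functions.

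## 1 Introduction

Policy gradient methods need large amounts of fresh experience, so it is attractive to reuse data from a behavioral policy. The excursion objective (Degris et al., 2012) makes this convenient. It scores a policy by its value at the states that the behavioral policy visits. Deployment, however, starts from other states.

Mambelli et al. (2024) call the resulting difference the on-off gap. They argue that, for irreducible and aperiodic chains, it vanishes as the discount factor $\gamma$ tends to 1. They also rank randomly generated policies by both objectives. In their Hopper experiment, Kendall's $\tau$ between the rankings is negative for $\gamma<0.87$, so the excursion objective is less useful than a coin flip.

A bound on the gap does not explain this observation. A large gap may leave the ranking intact, and an arbitrarily small one may reverse it. We therefore ask what it takes for the excursion objective to be worse than random.

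The main contribution of this work is an exact answer, which involves two quantities. The first, $\kappa\ge1$, measures how differently a policy visits states from the two starting distributions. The second, $\lambda\ge1$, measures the dependence between a candidate's decisions at different states. We prove that

$$
\operatorname{Corr}(J_{\rm on},J_{\rm off})\ \ge\ \frac{(\sqrt\kappa+1)^2-\lambda(\sqrt\kappa-1)^2}{(\sqrt\kappa+1)^2+\lambda(\sqrt\kappa-1)^2},
$$

and that equality is attained for all $\kappa$ and $\lambda$. Distribution mismatch alone therefore never causes anticorrelation. For independent candidates, we also prove a sharp guarantee for best-of-$N$ selection and find the worst-case order of Kendall's $\tau$. None of these bounds depends on the rewards, or on the number of states and actions except through $\kappa$ and $\lambda$.

## 2 Background

We consider a Markov Decision Process (MDP) with a finite state set $\mathcal S$, a standard Borel action space $\mathcal A$, transition kernel $T$, rewards $r\in[0,1]$ and initial distribution $\mu$. A policy $\pi$ consists of one *decision rule* $\pi_s\in\Delta(\mathcal A)$ per state. All policies lie in a set $\Pi=\prod_s\Pi_s$, where each $\Pi_s\subseteq\Delta(\mathcal A)$ is convex and measurable. One may always take $\Pi_s=\Delta(\mathcal A)$.

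### 2.1 Discounted Reward

Let $P_\pi$ be the row-stochastic transition matrix of $\pi$ and $r_\pi$ its vector of expected rewards. For $\gamma\in[0,1)$ and $\nu\in\Delta(\mathcal S)$, define

$$
V_\pi=(I-\gamma P_\pi)^{-1}r_\pi,\qquad D_\pi=(1-\gamma)(I-\gamma P_\pi)^{-1},\qquad d_\pi^\nu=\nu^\top D_\pi .
$$

Thus $d_\pi^\nu$ is the discounted state visitation from $\nu$. The normalized objective is

$$
J_\nu(\pi)=(1-\gamma)\,\nu^\top V_\pi .
$$

The on-policy objective is $J_\mu$. The excursion objective is $J_\nu$ with $\nu=d_b$, the limiting or discounted state distribution of a behavioral policy $b$. We let $\nu$ be an arbitrary distribution, both in the guarantees and in the worst cases.

### 2.2 Offline Policy Selection

A *candidate* is a random policy $\pi\in\Pi$. We call it *state-independent* if the rules $(\pi_s)_{s\in\mathcal S}$ are mutually independent. Examples are a uniformly random deterministic policy, and a tabular policy whose parameters receive independent noise.

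We measure agreement between the objectives in three ways. The first is the Pearson correlation of $J_\mu(\pi)$ and $J_\nu(\pi)$. The second is Kendall's coefficient

$$
\tau=\mathbb E\big[\operatorname{sgn}(J_\mu(\pi)-J_\mu(\pi'))\,\operatorname{sgn}(J_\nu(\pi)-J_\nu(\pi'))\big],
$$

where $\pi'$ is an independent copy of $\pi$. For the third, let $\hat\pi_\nu$ maximize $J_\nu$ among $N$ independent copies of $\pi$, with ties broken uniformly. Its *gain* over a random choice is

$$
\Gamma_N(\nu)=\mathbb E J_\mu(\hat\pi_\nu)-\mathbb E J_\mu(\pi).
$$

The largest possible gain is $\Gamma_N(\mu)$.

## 3 Problem Formulation and Related Works

We want to know when these measures can be negative, and how small they can be otherwise.

The line theorem of Dadashi et al. (2019) gives a local answer: changing a policy at one state moves all its values in the same direction. Local agreement, however, does not imply positive correlation. On $\{\pm1\}^5$, the functions $2\prod_i x_i+\sum_i x_i$ and $2\prod_i x_i-\sum_i x_i$ move together under every single flip, yet their covariance under the uniform law is $-1$.

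The inequality of Harris (1960) for increasing functions of independent variables does not apply directly either. Which action is better at one state depends on the actions elsewhere. Without cycles, one can reveal the states backwards and use classical criteria for positive association (Esary et al., 1967; Barlow and Proschan, 1975). Acyclicity is likewise assumed in the variance formula of Luis et al. (2023) for random value functions. The continuing problems for which the excursion objective was designed have cycles.

Existing results on distribution mismatch address other questions. Kakade and Langford (2002) and Agarwal et al. (2021) use density ratios to transfer optimization guarantees between starting distributions. Laroche and Tachet des Combes (2021) characterize convergence of tabular updates under general state weights. Mambelli et al. (2024) bound the difference between the two gradients. Wang et al. (2025) prove $O(1-\gamma)$ bounds for the related mismatch between discounted and undiscounted sampling. These results do not control the ranking when the candidates differ by less than the error term. We know of no earlier guarantee of that kind for the excursion objective.

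Several of our tools come from other fields.

- The sorting step behind Theorem 4.4 is a functional form of the bijection between vertices and rank vectors in unique sink orientations (Szabó and Welzl, 2001; Gärtner et al., 2008).
- Sorting one coordinate at a time is the compression method of extremal set theory. See Bollobás and Radcliffe (1995), and Chalopin et al. (2022) for the link between their extremal families and such orientations.
- Passing from positive dependence to Kendall's $\tau$ follows Lehmann (1966).
- Definition 5.3 borrows the approximate conservation of variance of Chen and Eldan (2022).
- The algebra in Theorem 5.5 follows the inequalities of Cassels (see Watson, 1955) and Wielandt (see Bauer and Householder, 1960).

We prove the forms that we need in Appendix A.

## 4 State Visitation and Rearrangement

### 4.1 The Visitation Ratio

**Definition 4.1 (Visitation ratio).** The visitation ratio $\kappa$ is the smallest value of $\beta/\alpha$ over $0<\alpha\le\beta$ such that

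$$
\alpha\, d_\pi^\nu\le d_\pi^\mu\le\beta\, d_\pi^\nu\qquad\text{for all }\pi\in\Pi. \tag{1}
$$

If there is no such pair, $\kappa=\infty$. Otherwise, $\alpha$ and $\beta$ denote an optimal pair.

The discount factor enters our bounds only through $\kappa$.

**Lemma 4.2.** *For fixed $\mu$ and $\nu$, the ratio $\kappa$ is nonincreasing in $\gamma$. In particular, $\kappa\le\|\mu/\nu\|_\infty\|\nu/\mu\|_\infty$. If $\gamma>0$ and all expected hitting times between states are at most $H$ under every $\pi\in\Pi$, then $\kappa\le\gamma^{-2H}$ for all $\mu$ and $\nu$.*

### 4.2 A Rearrangement Inequality

Write $e_x$ for the unit vector of state $x$.

**Definition 4.3 ($\Pi$-increasing function).** A locally bounded Borel function $f:\mathbb R^{\mathcal S}\to\mathbb R$ is $\Pi$-increasing if

$$
f(v+cD_\pi e_x)\ge f(v)\qquad\text{for all } v\in\mathbb R^{\mathcal S},\ c\ge0,\ x\in\mathcal S,\ \pi\in\Pi .
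$$

Every coordinatewise nondecreasing Borel function qualifies. When $\kappa<\infty$, Equation (1) shows that two more functions do:

$$
v\mapsto(\mu-\alpha\nu)^\top v\qquad\text{and}\qquad v\mapsto(\beta\nu-\mu)^\top v. \tag{2}
$$

Their coefficients can be negative. They are the source of our quantitative bounds.

**Theorem 4.4.** *Let $\pi$ and $\pi'$ be random policies in $\Pi$. Suppose that the pairs $(\pi_s,\pi'_s)$ are independent across states, and that $\pi_s$ and $\pi_s'$ have the same law for each $s$. Then, for all $\Pi$-increasing $f$ and $g$,*

$$
\mathbb E[f(V_\pi)\,g(V_{\pi'})]\le\mathbb E[f(V_\pi)\,g(V_\pi)]. \tag{3}
$$

*In particular, every state-independent candidate satisfies*

$$
\operatorname{Cov}(f(V_\pi),g(V_\pi))\ge0. \tag{4}
$$

To see the idea, give each state a finite menu of decision rules. One state at a time, replace the instruction "use rule $k$" by "use the rule with the $k$-th smallest backup". Each replacement permutes the list of value functions and sorts it along one axis, for all $\Pi$-increasing functions at once. The final list does not depend on how the menus were numbered, and sorting can only increase an inner product.

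## 5 When Do the Rankings Agree?

We first show that mismatch alone cannot make the excursion objective worse than random.

**Theorem 5.1.** *Let $\pi$ be state-independent. For every MDP and all $\gamma$, $\mu$, $\nu$ and $N$,*

$$
\operatorname{Cov}(J_\mu,J_\nu)\ge0,\qquad\tau\ge0,\qquad\Gamma_N(\nu)\ge0 .
$$

*Moreover, $\mathbb Ef(V_{\hat\pi_\nu})\ge\mathbb Ef(V_\pi)$ for every $\Pi$-increasing $f$.*

Selection by the excursion objective thus improves the whole value vector in the stochastic order. No mixing or coverage is needed, and $\mu$ and $\nu$ may have disjoint supports. The independence assumption cannot be weakened.

**Theorem 5.2.** *Let $\mathcal A$ be finite, let $\gamma\in(0,1)$, and let $\pi$ be any candidate that is not state-independent. Then there is an MDP on $\mathcal S$ plus one absorbing state, with distributions $\mu$ and $\nu$, such that $\operatorname{Cov}(J_\mu,J_\nu)<0$. There is also such an instance with $\Gamma_N(\nu)<0$ for some $N$.*

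The instances in Theorem 5.2 have $\kappa=\infty$. When $\kappa$ is finite, some dependence can be tolerated. We measure it as follows.

**Definition 5.3 (Dependence index).** For $1\le\lambda<\infty$, a candidate is *$\lambda$-dependent* if it can be coupled with a random variable $\xi$ such that it is state-independent given $\xi$, and

$$
\operatorname{Var}h(\pi)\le\lambda\,\mathbb E\operatorname{Var}(h(\pi)\mid\xi)\qquad\text{for every bounded measurable }h .
$$

In words, state-independent noise accounts for at least a fraction $1/\lambda$ of every variance. The case $\lambda=1$ is state-independence.

**Lemma 5.4.** *A candidate is $\lambda$-dependent in each of the following cases.*

1. *Its law has a density with values in $[c,\lambda c]$, for some $c>0$, with respect to a state-independent law.*
2. *Each $\pi_s$ is a measurable function of a block $\theta_s$ of a Gaussian vector $(\theta_s)_{s\in\mathcal S}$ whose covariance has condition number at most $\lambda$.*

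We can now state the main result. Put

$$
\varepsilon=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},
$$

with $\varepsilon=1$ when $\kappa=\infty$.

**Theorem 5.5.** *If $\pi$ is $\lambda$-dependent and both objectives have positive variance, then*

$$
\operatorname{Corr}(J_\mu,J_\nu)\ge\frac{1-\lambda\varepsilon^2}{1+\lambda\varepsilon^2}. \tag{5}
$$

*For every $\gamma\in[0,1)$, $\kappa\in[1,\infty]$ and $\lambda\in[1,\infty)$, equality holds in some two-state MDP. Hence negative correlation is possible if and only if*

$$
(\sqrt\kappa-1)(\sqrt\lambda-1)>2,
$$

*with the convention $\infty\cdot0=0$.*

Together with Lemma 4.2, this tells us how close to 1 the discount factor has to be.

**Corollary 5.6.** *In the setting of Theorem 5.5, suppose that $\gamma>0$ and that expected hitting times are at most $H$ under every policy in $\Pi$. Then the correlation is nonnegative whenever*

$$
\gamma^H\ge\frac{\sqrt\lambda-1}{\sqrt\lambda+1},
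$$

*and this threshold is exact for $H=1$. Moreover,*

$$
1-\operatorname{Corr}(J_\mu,J_\nu)\le\tfrac12\lambda H^2\log^2(1/\gamma).
$$

The corollary needs no lower bound on the spread of the candidates' performance. An argument from the size of the on-off gap would need one.

For state-independent candidates, the other two measures also have quantitative bounds.

**Theorem 5.7.** *Let $\pi$ be state-independent and $\kappa<\infty$.*

1. *For every $N$, $\Gamma_N(\nu)\ge\Gamma_N(\mu)/\kappa$. For each $\kappa$, no larger factor holds for all instances and all $N$.*
2. *If $J_\mu(\pi)$ and $J_\nu(\pi)$ have no atoms, then $\tau\ge1/(128\lceil\sqrt\kappa\,\rceil)$. For each $\kappa$, there is such an instance with $\tau\le4/(3\sqrt\kappa)$.*

The worst-case $\tau$ is therefore of order $\kappa^{-1/2}$. We have not determined its exact constant.

Finally, Equation (3) allows the two policies to be coupled, which covers antithetic gradient estimates (Spall, 1992). Suppose that each state has its own block of the parameter vector $\theta$. For a vector $u$ of independent uniform signs and a radius $\eta>0$, let

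$$
\hat g_\nu=\frac{J_\nu(\pi_{\theta+\eta u})-J_\nu(\pi_{\theta-\eta u})}{2\eta}\,u .
$$

**Corollary 5.8.** *For every $\theta$ and every radius $\eta$,*

$$
\mathbb E\langle\hat g_\mu,\hat g_\nu\rangle\ge\frac{2\sqrt\kappa}{1+\kappa}\sqrt{\mathbb E\|\hat g_\mu\|_2^2\;\mathbb E\|\hat g_\nu\|_2^2},
$$

*where the factor is $0$ when $\kappa=\infty$.*

**Summary.** Anticorrelation requires both a mismatch in visitation and dependence across states. Theorem 5.5 gives the exact trade-off between the two. Raising $\gamma$ can only lower $\kappa$, and so increases the dependence that can be tolerated.

## 6 Examples

### 6.1 An Exactly Solvable Case

Consider states $s_0,s_1$ and actions $a\in\{0,1\}$, both of which lead to a uniformly random state. Let $r(s_0,a)=a$, $r(s_1,a)=1-a$ and $\mu=(2/3,1/3)$. A third action leads to $s_1$ and is excluded from $\Pi$. The behavioral policy is uniform over all three actions, so its limiting distribution is $\nu=(1/3,2/3)$.

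Here $\varepsilon=(1-\gamma)/3$. With $X=r_\pi(s_0)$ and $Y=r_\pi(s_1)$,

$$
2J_\mu=X+Y+\varepsilon(X-Y),\qquad 2J_\nu=X+Y-\varepsilon(X-Y).
$$

Let a candidate pick a uniform action at $s_0$ and use the same action at $s_1$ with probability $\lambda/(1+\lambda)$. The calculation in Appendix A.6 gives equality in (5), with the following correlations.

| Candidates | $\gamma=0.7$ | $\gamma=0.9$ | $\gamma=0.99$ |
|---|---|---|---|
| Independent actions ($\lambda=1$) | 0.980 | 0.998 | 0.99998 |
| Nearly shared action ($\lambda=900$) | −0.8 | 0 | 0.980 |
| Shared action | −1 | −1 | −1 |

All three rows have the same MDP and the same law at each individual state. In the last row the chain mixes in one step and the on-off gap tends to zero, yet the ranking is reversed at every $\gamma<1$.

### 6.2 Practical Implications

The candidates of Mambelli et al. (2024) have a common mean action and differ in a sampled variance. One draw thus changes the behavior at many states together. Their state spaces are continuous, so our theorems do not apply to that experiment. They do suggest that the way candidates are generated should be examined alongside $\gamma$ when a negative $\tau$ is observed.

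Since $\nu$ is arbitrary, Theorem 5.1 also holds for the empirical state distribution of any dataset collected independently of the candidates, however small. For log-linear policies with isotropic Gaussian weight noise, Lemma 5.4 lets us take $\lambda$ to be the condition number of the Gram matrix of the state-action features, provided that matrix is nonsingular.

## 7 Discussion

We have assumed exact value functions, in order to isolate the effect of the starting distribution. Adding i.i.d. noise, independent of the candidates, to the scores preserves the selection guarantee in Theorem 5.1, with the same proof. Errors that depend on the policy need not preserve it.

A policy class with few shared parameters may have no finite dependence index. The last row of the table shows that no bound depending only on $\kappa$ can then improve on $-1$, unless $\kappa=1$.

The three measures also behave differently as $\kappa\to1$. For state-independent candidates, the correlation and the fraction of the best gain tend to 1 uniformly over instances. Kendall's $\tau$ does not: for every $\kappa>1$ there is an atomless instance with $\tau\le3/4$ (Appendix A.8). It counts a reversal between nearly equal policies as heavily as any other.

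Finally, our guarantees concern one round of selection or one gradient estimate. Selection itself can create dependence across states, so iterated procedures need a separate analysis.

## 8 Conclusions

The excursion objective is never worse than random when candidates are sampled independently across states, and every other way of sampling over finitely many actions can fail. Between these cases, the worst-case correlation with the on-policy objective is an explicit function of the visitation ratio and the dependence index. It changes sign at $(\sqrt\kappa-1)(\sqrt\lambda-1)=2$, which gives a reward-independent rule for choosing the discount factor.

## Appendix A - Proofs

### A.1 Proof of Lemma 4.2

For $\gamma<\gamma'$,

$$
(I-\gamma'P_\pi)^{-1}=(I-\gamma P_\pi)^{-1}\big[I+(\gamma'-\gamma)P_\pi(I-\gamma'P_\pi)^{-1}\big].
$$

The bracket has nonnegative entries. Multiplying (1) by it on the right shows that any pair $\alpha,\beta$ valid at $\gamma$ is valid at $\gamma'$. At $\gamma=0$, Equation (1) reads $\alpha\nu\le\mu\le\beta\nu$, which gives the first bound.

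Let $t_x\ge0$ be the hitting time of $x$. The strong Markov property gives $D_\pi(s,x)=\mathbb E_s[\gamma^{t_x}]D_\pi(x,x)$. By Jensen's inequality, $\gamma^H\le\mathbb E_s[\gamma^{t_x}]\le1$. Both $d^\mu_\pi(x)$ and $d_\pi^\nu(x)$ therefore lie between $\gamma^HD_\pi(x,x)$ and $D_\pi(x,x)$. Hence (1) holds with the constants $\gamma^H$ and $\gamma^{-H}$. ∎

### A.2 Proof of Theorem 4.4

For $q\in\Pi_s$, let $p_{s,q}=\int T(\cdot\mid s,a)\,q(da)$. Call $B:\mathbb R^{\mathcal S}\to\mathbb R$ a *backup at $s$* if, for all $u$ and $v$, there is a $q\in\Pi_s$ with

$$
B(u)-B(v)=\gamma\,p_{s,q}^\top(u-v). \tag{6}
$$

The affine Bellman backup of any rule in $\Pi_s$ is an example. A choice of one backup per state defines a $\gamma$-contraction in the supremum norm, so it has a unique fixed point.

**Step 1: order statistics of backups are backups.** Let $B^1,\dots,B^m$ be backups at $s$, and let $B^{(k)}(v)$ be the $k$-th smallest of the numbers $B^j(v)$. Order statistics are monotone and commute with adding a constant. Hence

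$$
\min_j\,[B^j(u)-B^j(v)]\le B^{(k)}(u)-B^{(k)}(v)\le\max_j\,[B^j(u)-B^j(v)].
$$

The middle term is a convex combination of two expressions of the form (6). Since $\Pi_s$ is convex, it has that form too.

**Step 2: sorting at one state.** Fix backups at all states except $x$, and let $B^1,\dots,B^m$ be backups at $x$. Let $v^j$ be the fixed point when $B^j$ is used. Number them so that $v^1(x)\le\dots\le v^m(x)$. We claim that:

- (a) $f(v^1)\le\dots\le f(v^m)$ for every $\Pi$-increasing $f$;
- (b) $v^k$ is the fixed point when $B^{(k)}$ is used at $x$.

Put $c_{jk}=B^j(v^k)-B^k(v^k)$. Subtract the fixed-point equations of $v^j$ and $v^k$, and apply (6) at every state, using $B^j$ at $x$. This gives a policy $\bar\pi\in\Pi$ with

$$
v^j-v^k=\gamma P_{\bar\pi}(v^j-v^k)+c_{jk}e_x,
\qquad\text{so}\qquad
v^j-v^k=\frac{c_{jk}}{1-\gamma}\,D_{\bar\pi}e_x .
$$

Since $D_{\bar\pi}(x,x)>0$, the number $c_{jk}$ has the sign of $v^j(x)-v^k(x)$. Thus $c_{jk}\ge0$ for $j\ge k$, which proves (a). Also $c_{jk}\le0$ for $j\le k$. Together, these inequalities give $B^{(k)}(v^k)=B^k(v^k)=v^k(x)$, which proves (b).

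**Step 3: finite menus.** Number the states $1,\dots,n$. Fix rules $\pi_s^1,\dots,\pi_s^m\in\Pi_s$, with Bellman backups $B_s^1,\dots,B_s^m$. For $i\in[m]^n$, let $\pi^i$ use $\pi_s^{i_s}$ at state $s$. Given permutations $\sigma_s$ of $[m]$, write $\sigma i=(\sigma_s(i_s))_s$. We show that

$$
\sum_i f(V_{\pi^i})\,g(V_{\pi^{\sigma i}})\le\sum_i f(V_{\pi^i})\,g(V_{\pi^i}). \tag{7}
$$

For $0\le\ell\le n$, let $W_\ell(i)$ be the fixed point that uses $B_s^{(i_s)}$ for $s\le\ell$ and $B_s^{i_s}$ for $s>\ell$. It exists by Step 1, and $W_0(i)=V_{\pi^i}$. Define $W'_\ell$ in the same way from the permuted menus, so that $W_0'(i)=V_{\pi^{\sigma i}}$.

Consider a line of $[m]^n$ on which only $i_\ell$ varies. By Step 2, the entries of $W_\ell$ on this line are a permutation of those of $W_{\ell-1}$, and $f(W_\ell)$ is nondecreasing along it. The same holds for $W'$ and $g$. The classical rearrangement inequality, summed over all such lines, gives

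$$
\sum_i f(W_{\ell-1}(i))\,g(W'_{\ell-1}(i))\le\sum_i f(W_\ell(i))\,g(W'_\ell(i)).
$$

Order statistics do not depend on the numbering of a menu, so $W_n'=W_n$. The left side of (7) is therefore at most $\sum_i f(W_n(i))g(W_n(i))$. This equals the right side, because the entries of $W_n$ are a permutation of those of $W_0$.

**Step 4: general laws.** Independently for each $s$, generate $\pi_s^1,\dots,\pi_s^m$ as a Markov chain. Start it from the law of $\pi_s$, and use the conditional law of $\pi'_s$ given $\pi_s$ as its kernel. The two marginals agree, so each consecutive pair has the law of $(\pi_s,\pi_s')$.

Let each $\sigma_s$ be the cyclic shift $j\mapsto j+1$. Every $\pi^i$ has the law of $\pi$. For $i\in[m-1]^n$, the pair $(\pi^i,\pi^{\sigma i})$ has the law of $(\pi,\pi')$. Take expectations in (7), divide by $m^n$, and let $m\to\infty$. The other indices form a vanishing fraction and their terms are uniformly bounded. This proves (3).

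Taking $\pi'$ to be an independent copy of $\pi$ gives (4). ∎

### A.3 Proof of Theorem 5.1

Write $F=J_\mu(\pi)$ and $G=J_\nu(\pi)$, with primes for an independent copy. Equation (4) gives $\operatorname{Cov}(F,G)\ge0$.

Let $a(t)=\mathbb E\operatorname{sgn}(F-t)$ and $b(t)=\mathbb E\operatorname{sgn}(G-t)$. Applying (4) conditionally on $\pi'$ gives $\tau\ge\mathbb E[a(F')b(G')]$. Both $a$ and $b$ are nonincreasing, so a second application gives $\tau\ge\mathbb Ea(F')\,\mathbb Eb(G')=0$.

Let $w_\nu(t)$ be $N$ times the probability that a candidate with score $t$ wins against $N-1$ independent candidates. This function is nondecreasing, and $\mathbb Ew_\nu(G)=1$. By symmetry among the candidates,

$$
\mathbb Ef(V_{\hat\pi_\nu})-\mathbb Ef(V_\pi)=\operatorname{Cov}(f(V_\pi),w_\nu(G))\ge0.
$$

The choice $f(v)=(1-\gamma)\mu^\top v$ gives $\Gamma_N(\nu)\ge0$. ∎

### A.4 Proof of Theorem 5.2

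**A moment that detects dependence.** For $q_s\in[0,1]^{\mathcal A}$, put $p_s=\langle\pi_s,q_s\rangle$. Powers of such linear forms span all polynomials in $\pi_s$, and polynomials are dense in the continuous functions on the simplex. Since the rules are not independent, there are vectors $q_s$ and integers $k_s\ge0$ with

$$
\mathbb E\prod_s p_s^{k_s}\ne\prod_s\mathbb Ep_s^{k_s}.
$$

Choose them so that $R=\{s:k_s>0\}$ is as small as possible. Then $|R|\ge2$. Write $R=\{t,s_1,\dots,s_\ell\}$. By minimality, the moment over $R\setminus\{t\}$ factorizes, so

$$
\operatorname{Cov}\Big(\prod_{j=1}^\ell p_{s_j}^{k_{s_j}},\;p_t^{k_t}\Big)\ne0. \tag{8}
$$

**The MDP.** Add an absorbing state $\bot$, and form two paths $s_1\to\dots\to s_\ell\to\bot$ and $t\to\bot$. Fix $z\in(0,1)^R$. At $s\in R$, action $a$ advances along the path with probability $z_sq_s(a)$ and otherwise stays at $s$. All other states are absorbing. The only nonzero rewards are

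$$
r(t,a)=z_tq_t(a),\qquad r(s_\ell,a)=\pm z_{s_\ell}q_{s_\ell}(a).
$$

Replacing $r$ by $(1+r)/2$ at the end puts the rewards in $[0,1]$ and changes no sign of a covariance or gain. Let $\mu=\delta_{s_1}$ and $\nu=\delta_t$.

With $h(y)=y/(1-\gamma+\gamma y)$, the Bellman equations give

$$
V_\pi(t)=h(z_tp_t),\qquad V_\pi(s_1)=\pm\gamma^{\ell-1}\prod_{j=1}^\ell h(z_{s_j}p_{s_j}).
$$

Near zero, $h(y)=\sum_{k\ge1}(-\gamma)^{k-1}(1-\gamma)^{-k}y^k$, and none of these coefficients vanishes. The covariance of the two values is therefore a convergent power series in $z$ near zero. By (8), its coefficient of $\prod_{s\in R}z_s^{k_s}$ is nonzero. The covariance is thus nonzero for some small positive $z$, and one choice of the sign makes it negative.

**Selection.** Keep this $z$. Let $\Psi$ be the distribution function of $J_\nu(\pi)$, and draw $U$ uniformly from $[\Psi(J_\nu-),\Psi(J_\nu)]$. Then $U$ is uniform on $[0,1]$ and determines $J_\nu$ almost surely. Choosing the candidate with the largest $U$ implements uniform tie-breaking. Hence

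$$
\Gamma_N(\nu)=N\,\mathbb E\big[(J_\mu-\mathbb EJ_\mu)\,U^{N-1}\big].
$$

If this vanished for every $N$, density of polynomials would give $\mathbb E[J_\mu\mid U]=\mathbb EJ_\mu$. The covariance would then be zero, a contradiction. So $\Gamma_N(\nu)\ne0$ for some $N$. Reversing the sign of the reward at $s_\ell$ negates $J_\mu$ and preserves $J_\nu$, so one of the two signs gives a negative gain. ∎

### A.5 Proof of Lemma 5.4

**Bounded density.** Let $\Lambda_0$ be the state-independent law. The law of $\pi$ can be written as $c\Lambda_0+(1-c)\Lambda_1$. With probability $c$, draw $\pi$ from $\Lambda_0$ and set $\xi$ to a special symbol. Otherwise, draw $\pi$ from $\Lambda_1$ and set $\xi=\pi$. Point masses are state-independent, so $\pi$ is state-independent given $\xi$. Moreover,

$$
\operatorname{Var}h\le\mathbb E(h-\mathbb E_{\Lambda_0}h)^2\le\lambda c\operatorname{Var}_{\Lambda_0}h=\lambda\,\mathbb E\operatorname{Var}(h\mid\xi).
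$$

**Gaussian parameters.** Center and rescale $\theta$ so that its covariance satisfies $I\preceq\Sigma\preceq\lambda I$. Write $\theta=\xi+\zeta$ with independent $\xi\sim\mathcal N(0,\Sigma-I)$ and $\zeta\sim\mathcal N(0,I)$. Given $\xi$, the blocks $\theta_s$ are independent.

In an eigenbasis of $\Sigma$, the coordinate pairs $(\theta_j,\xi_j)$ are independent, with squared correlations $\rho_j^2\le1-1/\lambda$. We set $\rho_j=0$ if $\xi_j$ is constant. By Mehler's formula, conditioning on $\xi$ sends the orthonormal Hermite product of multi-degree $k$ in $\theta$ to $\prod_j\rho_j^{k_j}$ times the corresponding product in $\xi$. Expanding $h$ in this basis gives

$$
\operatorname{Var}\mathbb E[h\mid\xi]\le(1-1/\lambda)\operatorname{Var}h .
$$

The law of total variance completes the proof. ∎

### A.6 Proof of Theorem 5.5

Let $C$ be the covariance matrix of $(J_\mu,J_\nu)$, and let $C^0$ be the expectation of its conditional covariance matrix given $\xi$. The law of total variance and Definition 5.3 give

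$$
C^0\preceq C\preceq\lambda C^0 .
$$

Both matrices have positive diagonals. Let $\rho$ and $\rho_0$ be their correlation coefficients.

**The independent part.** Suppose $\kappa<\infty$. Apply (4), conditionally on $\xi$, to the two functions in (2), and take expectations:

$$
(\alpha+\beta)C^0_{12}\ge C^0_{11}+\alpha\beta\, C^0_{22}\ge2\sqrt{\alpha\beta\,C^0_{11}C^0_{22}}. \tag{9}
$$

Thus $\rho_0\ge2\sqrt\kappa/(1+\kappa)$. If $\kappa=\infty$, Equation (4) still gives $\rho_0\ge0$. In both cases,

$$
\frac{1-\rho_0}{1+\rho_0}\le\varepsilon^2 .
$$

**Adding dependence.** If $C^0$ is singular, then $\rho_0=1$. The matrix $C$ has the same kernel and is proportional to $C^0$, so $\rho=1$.

Otherwise, let $1\le t_1\le t_2\le\lambda$ be the eigenvalues of $(C^0)^{-1}C$. For a positive semidefinite $2\times2$ matrix $M$, put $m(M)=\sqrt{M_{11}M_{22}}+M_{12}$. This function is nonnegative, and it is superadditive by the Cauchy–Schwarz inequality. Since $C\succeq t_1C^0$, it follows that $m(C)\ge t_1m(C^0)>0$. Therefore

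$$
\frac{1-\rho}{1+\rho}=\frac{\det C}{m(C)^2}\le\frac{t_1t_2\det C^0}{t_1^2\,m(C^0)^2}=\frac{t_2}{t_1}\cdot\frac{1-\rho_0}{1+\rho_0}\le\lambda\varepsilon^2 .
$$

This is (5).

**Equality.** Take two absorbing states $s_0,s_1$, actions $a\in\{0,1\}$ and rewards $r(s,a)=a$. Let $\mu=\frac12(1+\varepsilon,1-\varepsilon)$ and $\nu=\frac12(1-\varepsilon,1+\varepsilon)$. The visitation ratio is $\kappa$ for every $\gamma$. With $X=\pi_{s_0}(1)$ and $Y=\pi_{s_1}(1)$,

$$
2J_\mu=X+Y+\varepsilon(X-Y),\qquad2J_\nu=X+Y-\varepsilon(X-Y). \tag{10}
$$

Let $X$ and $Y$ be fair bits with $\Pr(X\ne Y)=\lambda/(1+\lambda)$. This candidate is $\lambda$-dependent by Lemma 5.4. The variables $X+Y$ and $X-Y$ are uncorrelated, with variances $1/(1+\lambda)$ and $\lambda/(1+\lambda)$. Equality in (5) follows.

Finally, $\lambda\varepsilon^2>1$ is equivalent to $(\sqrt\kappa-1)(\sqrt\lambda-1)>2$. ∎

### A.7 Proof of Corollary 5.6

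Lemma 4.2 gives

$$
\varepsilon\le\frac{1-\gamma^H}{1+\gamma^H}=\tanh\Big(\frac H2\log\frac1\gamma\Big)\le\frac H2\log\frac1\gamma .
$$

The stated threshold ensures $\lambda\varepsilon^2\le1$. The second bound follows because (5) implies $1-\operatorname{Corr}\le2\lambda\varepsilon^2$.

For exactness, keep the rewards and candidates of Appendix A.6, but let the two states alternate deterministically. Take $\mu=\delta_{s_0}$ and $\nu=\delta_{s_1}$. Then $H=1$, and (10) holds with $\varepsilon=(1-\gamma)/(1+\gamma)$. The correlation is negative exactly below the threshold. ∎

### A.8 Proof of Theorem 5.7

Write $L=\sqrt\kappa$.

**Selection gain.** Let $\tilde J_\mu=J_\mu-\mathbb EJ_\mu(\pi)$, and define $\tilde J_\nu$ likewise. Then

$$
\mathbb E\tilde J_\mu(\hat\pi_\nu)\ \ge\ \alpha\,\mathbb E\tilde J_\nu(\hat\pi_\nu)\ \ge\ \alpha\,\mathbb E\tilde J_\nu(\hat\pi_\mu)\ \ge\ \frac\alpha\beta\,\mathbb E\tilde J_\mu(\hat\pi_\mu).
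$$

The first inequality applies the last statement of Theorem 5.1 to the first function in (2). The second holds because $\hat\pi_\nu$ maximizes $J_\nu$. The third applies Theorem 5.1, with selection by $J_\mu$, to the second function in (2).

**Kendall's coefficient.** Put $F=J_\mu(\pi)$ and $G=\sqrt{\alpha\beta}\,J_\nu(\pi)$, viewed as linear functions of $V_\pi$. By (1), along each step in Definition 4.3 their increments are nonnegative and satisfy

$$
\Delta F\ge\Delta G/L,\qquad\Delta G\ge\Delta F/L. \tag{11}
$$

Let $\Phi$ and $\Psi$ be their continuous distribution functions, and use primes for an independent copy. By (4), $\Pr(F'<x,G'<y)\ge\Phi(x)\Psi(y)$. Hence

$$
\tau=4\Pr(F'<F,\,G'<G)-1\ge4\operatorname{Cov}(\Phi(F),\Psi(G)). \tag{12}
$$

Let $f_1<f_2$ and $g_1<g_2$ be lower and upper quartiles of $F$ and $G$. Since (11) is symmetric, we may assume $f_2-f_1\le g_2-g_1$. Let $\bar G$ be $G$ clipped to $[g_1,g_2]$, and set

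$$
\delta=\frac{g_2-g_1}{L},\qquad Z=F-\frac{\bar G-g_1}{L},\qquad I=[Z,Z+\delta].
$$

By (11), $Z$ is a $\Pi$-increasing function of $V_\pi$. We always have $F\in I$. Moreover, $F=Z$ when $G\le g_1$, and $F=Z+\delta$ when $G\ge g_2$.

Let $\psi_+=(\Psi(G)-\frac34)_+$ and $\psi_-=(\frac14-\Psi(G))_+$. Both have mean $1/32$. The variables $\psi_+$, $-\psi_-$ and $\Psi(G)-\psi_++\psi_-$ are nondecreasing in $G$. Applying (4) to each of them gives

$$
\begin{aligned}
\operatorname{Cov}(\Phi(F),\Psi(G))&\ge\mathbb E[\Phi(F)(\psi_+-\psi_-)]\\
&=\mathbb E[\Phi(Z+\delta)\psi_+]-\mathbb E[\Phi(Z)\psi_-]\\
&\ge\tfrac1{32}\,\mathbb E[\Phi(Z+\delta)-\Phi(Z)]=\tfrac1{32}\Pr(F'\in I).
\end{aligned} \tag{13}
$$

Cover $[f_1,f_2]$ by $\lceil L\rceil$ consecutive cells of length $\delta$. If $F$ lies in a cell, then $I$ contains an endpoint of that cell. Label the candidate by the cell and this endpoint, choosing the left one if both qualify. There are at most $2\lceil L\rceil$ labels, and a label is assigned with probability at least $1/2$. By the Cauchy–Schwarz inequality, two independent candidates share a label with probability at least $1/(8\lceil L\rceil)$.

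When they do, $F$ and $F'$ lie on the same side of a point contained in both $I$ and $I'$. The interval of the farther one contains the nearer one, so $F'\in I$ or $F\in I'$. By symmetry, $\Pr(F'\in I)\ge1/(16\lceil L\rceil)$. Equations (12) and (13) now give $\tau\ge1/(128\lceil L\rceil)$.

**Matching examples.** Use the MDP of Appendix A.6 with independent $X$ and $Y$. Up to a common factor, $J_\mu=LX+Y$ and $J_\nu=X+LY$.

For the gain, the case $L=1$ is immediate, so let $L>1$ and fix $y\in(1/L,1)$. Let $X\in\{0,1\}$ and $Y\in\{0,y\}$ each be nonzero with probability $N^{-3/4}$. As $N\to\infty$, with probability tending to 1 the candidates include $(1,0)$ and $(0,y)$ but not $(1,y)$. Then $J_\mu$ selects $(1,0)$ and $J_\nu$ selects $(0,y)$. Since $\mathbb EJ_\mu(\pi)\to0$, the ratio of gains tends to $y/L$. This approaches $1/\kappa$ as $y\downarrow1/L$.

For Kendall's coefficient, let $X$ and $Y$ be uniform on $[0,1]$, and put $A=X-X'$ and $B=Y-Y'$. On the event $1/L<|A/B|<L$, the product of signs defining $\tau$ equals $\operatorname{sgn}(AB)$, which contributes zero by symmetry. Elsewhere it equals 1 almost surely. The density of $A$ is at most 1 and $\mathbb E|B|=1/3$, so

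$$
\tau=2\Pr(|A|<|B|/L)\le\frac4{3L}.
$$

For the claim in Section 7, let $L>1$, and let $X$ and $Y$ be independent fair bits moved into $(0,1)$ by sufficiently small independent continuous noise. With probability $1/8$, the two candidates have bit patterns $(1,0)$ and $(0,1)$ in some order. The objectives then disagree, so $\tau\le3/4$. ∎

### A.9 Proof of Corollary 5.8

The policies $\pi=\pi_{\theta+\eta u}$ and $\pi'=\pi_{\theta-\eta u}$ satisfy the assumptions of Theorem 4.4 in either order. Adding the two instances of (3) gives

$$
\mathbb E\big[(f(V_\pi)-f(V_{\pi'}))(g(V_\pi)-g(V_{\pi'}))\big]\ge0 .
$$

If $\kappa=\infty$, take $f$ and $g$ to be the two objectives. Otherwise, take the functions in (2). Then (9) holds with $C^0$ replaced by the second-moment matrix of the differences $J_\mu(\pi)-J_\mu(\pi')$ and $J_\nu(\pi)-J_\nu(\pi')$. Since $\|u\|_2^2$ is constant, multiplying by $\|u\|_2^2/(4\eta^2)$ gives the claim. ∎
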